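# Subset Simulation at polylogarithmic cost in any dimension: a tuning law for smooth small-noise problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Subset Simulation is expected to estimate a small failure probability $P_F$ at a cost that grows like a power of $\log(1/P_F)$, whatever the number of random variables. Available finite-sample guarantees of this kind need Markov chains long enough to mix, whereas the method is run with chains of about ten samples. We analyse it in this form, with adaptive thresholds, no burn-in, and Gaussian candidates whose covariance is scheduled in advance at the scale of the inverse squared reliability index. The problems considered are smooth, have small noise and one non-degenerate design point $z(b)$ for each threshold $b$, and depend on the input through a matrix of bounded Hilbert–Schmidt norm. For steps above an explicit size, we prove that the cost of estimating all thresholds is polylogarithmic if and only if the candidate covariance maps $z(b)$ to a multiple of $z'(b)$. Such a covariance always exists and can be chosen so that the cost bound is independent of the dimension. For independent components the condition reads $s_i^2\propto d\log|z_i|/db$. When it fails, a small fixed relative error costs a power of $1/P_F$, and polylogarithmic cost is restored exactly when the chains are lengthened by a factor at least of order $\sqrt{\log(1/P_F)/\log\log(1/P_F)}$.

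**Keywords:** Curse of dimension, Design point, Markov Chain Monte Carlo, Rare event, Subset Simulation

## 1. Introduction

Let $X$ be a standard Gaussian vector in $\mathbb R^n$, $Y$ a response that depends on it, and $P_F=P(Y>b_*)$ the failure probability. Direct Monte Carlo needs of the order of $1/P_F$ evaluations of $Y$, regardless of $n$. Subset Simulation [1] aims to keep this indifference to $n$ while reducing the cost to a power of $\log(1/P_F)$. This paper determines when it does so, for a class of smooth problems of arbitrary dimension.

### 1.1. Subset Simulation

Let $p_0=1/\ell$ be the level probability, where $\ell\ge3$ is an integer dividing the sample size $N$. Level 0 consists of $N$ independent samples of $X$. Given level $t-1$, the threshold $\hat b_t$ is the $(N/\ell+1)$-th largest response, and the top $N/\ell$ samples become seeds, with ties broken arbitrarily. From each seed a Markov chain is run for $(\ell-1)L$ steps. The states after $0,L,\dots,(\ell-1)L$ steps form level $t$. The standard method has $L=1$.

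We carry the run to level $m=\lfloor\ln(1/P_F)/\ln\ell\rfloor$, which takes at most $(m+1)LN$ evaluations. The estimate $\hat P(b)$ of $P(Y>b)$ is $\ell^{-t}$ times the fraction of level-$t$ samples with $Y>b$. Here $t$ is the highest level with $\hat b_t\le b$, and $\hat b_0=-\infty$.

### 1.2. Gaussian conditional sampling

At level $t$ one step from the current state $x$ is made as follows.

> **Step I (Generate candidate).** Set $x'=A_tx+S_t\xi$, where $\xi$ is standard Gaussian, $S_t$ is symmetric with $0<S_t<I$, and $A_t=(I-S_t^2)^{1/2}$.
>
> **Step II (Check threshold).** Move to $x'$ if its response exceeds $\hat b_t$. Otherwise stay at $x$.

Au and Patelli [2] obtained the case $S_t=\mathrm{diag}(s_1,\dots,s_n)$ by representing each input through infinitely many hidden variables. They suggested that tuning the $s_i$ could raise efficiency. The algorithm was proposed by Papaioannou et al. [3], its matrix form is discussed in [4], and for scalar $S_t$ it is the preconditioned Crank–Nicolson method [5].

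### 1.3. Earlier analyses

The original cost estimate [1] and the usual tuning rules [3][6] rest on correlation factors or acceptance rates within one level. They do not control the dependence inherited over many levels. Limit theorems for related samplers [7][8] let $N\to\infty$ with the problem fixed. The finite-sample bounds in [9][10] need chains at least as long as a mixing or relaxation time. In our setting the steps have size about $m^{-1/2}$, so a coordinate parallel to the failure boundary takes about $m$ steps to relax.

Breitung [11] showed by examples that competing failure modes can mislead the method. For splitting the trajectories of a given Markov process, small-noise efficiency is governed by the importance function [12][13]. Here the response is fixed, and it is the Markov chain that can be designed.

### 1.4. Objectives and key findings

Under the assumptions of Section 2, and for steps above an explicit size, we prove the following.

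1. If the candidate covariance is *matched* to the curve of design points, the standard method has polylogarithmic cost, with constants independent of $n$. The curve need not be straight and the chains need not mix.
2. The matching condition is necessary. Tuning therefore decides between a power of $\log(1/P_F)$ and a power of $1/P_F$.
3. Without matching, the least $L$ giving polylogarithmic cost has order $\sqrt{m/\ln m}$.

Section 3 states the results and Section 4 gives examples. The derivations follow in Sections 5 and 6, with supporting estimates in the appendices.

## 2. Problem class and tuning

We use the small-noise scaling of asymptotic reliability theory: $Y=g(\varepsilon X)$ with $\varepsilon\to0$. Fix a constant $C_0\ge1$ and a threshold $b_*\in[1/C_0,C_0]$.

**(A1) Smoothness.** $g(x)=\psi(Hx)$, where $\mathrm{tr}(H^TH)\le1$ and $\psi\in C^3$ has its first three derivatives bounded by $C_0$ in operator norm. Also $g(0)=0$ and $|\nabla g|\ge1/C_0$.

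We write $|h|$ for the Euclidean norm and $\|h\|=|Hh|\le|h|$. The trace condition is the usual one for a Karhunen–Loève expansion. In a fixed dimension one may take $H=I/\sqrt n$.

**(A2) Design points.** For $0\le b\le b_*+1/C_0$ there is a point $z(b)$ with $g(z(b))=b$ and
$$|x|^2-|z(b)|^2\ge|x-z(b)|^2/C_0\quad\text{whenever }g(x)\ge b.$$
The *design path* $z$ is $C^2$, with $|z'|,|z''|\le C_0$.

It follows that $z=\lambda\nabla g(z)$ with $\lambda\ge0$, that $\nabla g(z)\cdot z'=1$, and that $d|z|/db=1/|\nabla g(z)|$. Expanding (A2) along the level surface gives
$$h\cdot(I-\lambda\nabla^2g(z))h\ge|h|^2/C_0\qquad\text{for }h\perp\nabla g(z).\tag1$$

**(A3) Tuning.** The candidate covariance is
$$S_t^2=\Sigma(b_t)/\beta_t^2,\qquad\beta_t^2=C_0+2t\ln\ell,$$
where $b_t$ is the largest $b\le b_*$ with $|z(b)|\le\varepsilon\sqrt{2t\ln\ell}$. The symmetric matrix $\Sigma(b)$ has spectrum in $[1/C_0,C_0]$ and is $C_0$-Lipschitz in $b$. For some scalar $\bar\sigma(b)^2\in[1/C_0,C_0]$ and all $h$,
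$$|(\Sigma(b)-\bar\sigma(b)^2I)h|\le C_0\|h\|.$$

The last condition says that the tuning is nearly uniform over variables of little influence. The choice $\Sigma=\sigma^2I$ is allowed, and requires no knowledge of the problem.

## 3. Required number of samples

A tuning enters through its *size* and its *mismatch*:
$$\sigma(b)^2=\frac{\nabla g\cdot\Sigma\nabla g}{|\nabla g|^2},\qquad\Delta=\max_{0\le b\le b_*}\left|z'(b)-\frac{\Sigma\nabla g}{\nabla g\cdot\Sigma\nabla g}\right|,$$
where $\nabla g$ is evaluated at $z(b)$. The tuning is *matched* if $\Delta=0$, that is, if $\Sigma(b)z(b)$ is parallel to $z'(b)$ for all $b$. The size condition is
$$(\ell-1)L\,\sigma(b)^2\ge4\ln\ell+1/C_0\qquad(0\le b\le b_*).\tag2$$
A run is *$\delta$-accurate* if $e^{-\delta}\le\ell^tP(Y>b)|_{b=\hat b_t}\le e^\delta$ for $t=1,\dots,m$. Throughout, $1\le L\le m$ and $0<\delta\le1/4$.

**Theorem 1.** Assume (A1)–(A3) and (2). There are $C,\varepsilon_0>0$, depending only on $C_0$ and $\ell$, such that the following holds in every dimension. If $\varepsilon\le\varepsilon_0$ and
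$$N\ge(m/\delta)^C\exp(C\Delta^2m/L^2),$$
then, with probability at least $1-\delta$, the run is $\delta$-accurate and $|\hat P(b)/P(Y>b)-1|\le\delta$ for all $b\le b_*$.

**Theorem 2.** Fix a problem and a tuning satisfying (A1)–(A3). Suppose that either

- (i) $\Delta>0$, or
- (ii) $L$ is fixed and $(\ell-1)L\sigma(b)^2<4\ln\ell$ for some $b\in[0,b_*]$.

There are $c,C>0$ such that, for small $\varepsilon$, all $\delta\le c/L^3$ and all $N$,
$$P(\text{the run is $\delta$-accurate})\le N\,m^C\exp(-cm/L^2).$$
These constants may depend on the problem, the tuning and $\ell$, and in case (ii) on $L$.

Say that the cost is *polylogarithmic* if, for some $C$, all small $\varepsilon$ and all $\delta$, every $N\ge(m/\delta)^C$ gives a $\delta$-accurate run with probability at least $3/4$. Taking $\delta=c/L^3$ in Theorem 2 yields the following.

**Corollary.** Assume (A1)–(A3), and that (2) holds with $L=1$.

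- (a) The standard method ($L=1$) has polylogarithmic cost if and only if the tuning is matched.
- (b) For an unmatched tuning and $L=L(\varepsilon)$, the cost is polylogarithmic if and only if $\liminf_{\varepsilon\to0}L\sqrt{(\ln m)/m}>0$.

### 3.1. Interpretation

Near a design point the candidate drifts along $-\Sigma z$. Rejections push the chain along $\Sigma\nabla g$, which lies on the same line. Short chains therefore carry the samples along that line, and matching makes it the tangent of the design path.

Condition (2) lets the chains keep up with the thresholds. For a linear response the limiting acceptance rate is $2\Phi(-\sigma/2)$, where $\Phi$ is the standard Gaussian CDF. With $p_0=0.1$ and $L=1$, the critical rate is about $0.613$.

### 3.2. Existence of a matched tuning

Put $\nu=\nabla g/|\nabla g|$ at $z(b)$. The tuning
$$\Sigma=\bar\sigma^2\big(I-\nu\nu^T+|\nabla g|^2z'z'^T\big)$$
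is matched and has size $\bar\sigma$. It satisfies (A3) with a larger $C_0$ that is independent of $n$, because $z'=\lambda'\nabla g+\lambda\nabla^2g\,z'$ gives $|z'\cdot h|\le C\|h\|$.

For the diagonal algorithm of [2], when no $z_i$ vanishes, matching means
$$s_i^2\ \propto\ \frac{d}{db}\ln|z_i(b)|.\tag3$$
This determines the $s_i$ up to a common factor. If some $|z_i|$ decreases along the path, no diagonal tuning is matched.

## 4. Illustrative examples

### 4.1. Linear response

For $g(x)=\nu\cdot x$ with $|\nu|=1$, the path is $z=b\nu$. Matching requires equal $s_i$ for all variables that appear in the response. Unequal steps can thus lose polylogarithmic cost even for a half-space.

### 4.2. Convex failure regions

If $g$ is concave and satisfies (A1), then (A2) holds with a larger $C_0$, by the projection inequality and the implicit function theorem. Differentiating $z=\lambda\nabla g(z)$ shows that $\Sigma\propto(I-\lambda\nabla^2g(z))^{-1}$ is matched. This matrix is diagonal when $g$ is a sum of functions of single variables.

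### 4.3. Ductile bars in parallel

Consider $n-1$ bars with lognormal strengths under a lognormal load. The logarithm of the load to capacity ratio is, up to a constant,
$$g(x)=\zeta_nx_n-\ln\sum_{i<n}c_ie^{-\zeta_ix_i},$$
with positive parameters, $\sum c_i=1$, $\sum\zeta_i^2\le1$ and $\zeta_n$ bounded below. This function is concave and satisfies (A1) uniformly in $n$.

Let $w_i\propto c_ie^{-\zeta_iz_i}$, $\sum w_i=1$, be the shares of capacity at the design point. Then $z_i=\lambda\zeta_iw_i$ for $i<n$ and $z_n=\lambda\zeta_n$. Logarithmic differentiation turns (3) into
$$s_i^2\propto\frac1{1+\zeta_iz_i}\quad(i<n),\qquad s_n^2=\sum_{i<n}w_is_i^2.$$
With these ratios and (2), the cost bound is polylogarithmic and independent of the number of bars. Equal steps are unmatched whenever the numbers $c_i\zeta_i^2$ are not all equal, and a small fixed error then costs a power of $1/P_F$.

## 5. Derivation of the upper bound

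We embed the run in $N$ independent trees, as in generalized splitting [14]. As in importance sampling [15], the sample size is then governed by a typical density ratio. Here the ratio measures how far a time-reversed chain lags behind its targets, an idea familiar from statistical physics [16]. The main work is to bound this lag without any dependence on $n$.

In this section $c$, $C$ and all implied constants depend only on $C_0$ and $\ell$. The symbol $\asymp$ means equality up to such constants. Error terms for vectors are Euclidean.

### 5.1. Basic estimates

Replace $Y$ by $G(X)$, where $G(x)=g(\varepsilon x)/\varepsilon$, and write thresholds as $y=b/\varepsilon$. By (A1),
$$|\nabla G|\asymp1,\quad|\nabla G\cdot h|\le C\|h\|,\quad|\nabla^2G\,h|\le C\varepsilon\|h\|,\quad|h\cdot\nabla^2G\,h'|\le C\varepsilon\|h\|\|h'\|.$$
For a threshold $y$ put $D=z(\varepsilon y)/\varepsilon$, $r=|D|\asymp y$ and $\kappa=r/|\nabla G(D)|$, so that $D=\kappa\nabla G(D)$. Let $\gamma_D=N(D,I)$, $\gamma=\gamma_0$ and $\pi=\gamma(\,\cdot\mid G>y)$. Then
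$$\frac{d\pi}{d\gamma_D}(x)=\frac{e^{-D\cdot(x-D)}\,1\{G(x)>y\}}{e^{r^2/2}\gamma(G>y)}.\tag4$$
The next two lemmas are proved in Section 9.

**Lemma 1.** Let $y$ be bounded below by a positive constant, with $\varepsilon y$ in the range of (A2). Then
$$c/r\le e^{r^2/2}\gamma(G>y)\le C,$$
and the density (4) has norm at most $Cr$ in $L^{1+c}(\gamma_D)$. The hazard rate $-\frac d{dy}\ln\gamma(G>y)$ is $\asymp r$ and equals $\kappa+O(\sqrt{\ln(2+r)})$.

In particular $m\asymp\varepsilon^{-2}$, and $\varepsilon\beta_t\le C$ for $t\le m$.

Omitting the level index, let $s=\bar\sigma/\beta$ and $a=\sqrt{1-s^2}$. By (A3) and the spectral theorem, $|f(\Sigma)h-f(\bar\sigma^2)h|\le C\,\mathrm{Lip}(f)\|h\|$. Hence
$$|(S-sI)h|\le C\|h\|/\beta,\qquad|(A-aI)h|\le C\|h\|/\beta^2.\tag5$$

**Lemma 2.** Let $x'=Ax+S\xi$.

(a) For every $x$, the probability that $G(x')$ lies in a given interval of length $l$ is at most $C\beta l+Ce^{-c/\varepsilon^2}$.

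(b) Suppose that $\beta$ is large, $\|x\|=O(\beta)$ and $G(x)\ge y$. Then $\|x'-x\|\le C(1+\|\xi\|)/\beta$ and
$$G(x')-G(x)=\nabla G(x)\cdot(S\xi-\tfrac12S^2x)+O\big((1+\|\xi\|^2)/\beta^3\big).\tag6$$
Moreover $P(G(x')>y)\ge c$, and $E[\xi;\,G(x')>y]$ is a multiple of $S\nabla G(x)$ plus $O(1/\beta)$.

Define disjoint windows $[y_t,y_t^+]$ by
$$\gamma(G>y_t)=e^\delta\ell^{-t},\qquad\gamma(G>y_t^+)=e^{-\delta}\ell^{-t}.$$
A run is $\delta$-accurate when each $\hat y_t=\hat b_t/\varepsilon$ lies in its window. Since $e^\delta/\ell<0.43$ and $G(x)=\nabla g(0)\cdot x+O(\varepsilon\|x\|^2)$, we have $y_1\ge c$.

Let $D_t,r_t,\kappa_t,\pi_t$ refer to $y_t$, and write $\Sigma_t=\Sigma(b_t)$. Lemma 1 gives $r_t\asymp\beta_t$ and
$$r_t^2=\beta_t^2+O(\ln(1+t)),\quad b_t=\varepsilon y_t+O(\varepsilon),\quad y_t^+-y_t\le C\delta/\beta_t,\quad y_t-y_{t-1}\asymp1/\beta_t.\tag7$$
It also gives $\kappa_t(y_t-y_{t-1})\to\ln\ell$ as $t\to\infty$, uniformly.

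### 5.2. Trees and the backward chain

Attach to each level-0 sample a tree containing all its possible futures. A node has a position $x$ and a *stage* $(k,i)$, meaning $i$ steps made at level $k$.

- A node with $k\ge1$ and $i<(\ell-1)L$ draws a fresh candidate $x'$. It has an *accept* child at $x'$ and a *reject* child at $x$, both of stage $(k,i+1)$.
- The root and the nodes with $L\mid i$ are *samples*. A sample with $k<m$ has a *seed* child at $x$, of stage $(k+1,0)$.

The $N$ trees are independent, and their depth is at most $T=\ell Lm$.

Given thresholds $\theta_1<\theta_2<\cdots$, call an accept edge open if $G(x')>\theta_k$, a reject edge open if $G(x')\le\theta_k$, and a seed edge open if $G(x)>\theta_{k+1}$. For $y\ge\theta_t$, let $W_t(\theta,y)$ count the level-$t$ samples with $G>y$ that are joined to the root by open edges. Each step preserves the restriction of $\gamma$ to $\{G>\theta_k\}$, so
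$$EW_t(\theta,y)=\ell^t\gamma(G>y).\tag8$$

The actual run can be realized on these trees. Almost surely, the samples tied at a threshold are copies of one point and belong to one tree. Apart from at most $m$ trees, the run is therefore the open part for $\theta=\hat y$.

Call a node *reachable* if every edge leading to it is open for some threshold in the corresponding window. Let $W_t^+$ count the reachable level-$t$ samples. It bounds $W_t(\theta,y)$ for all $\theta$ in the windows. While the actual thresholds lie in their windows, all nodes of the run are almost surely reachable, including tied ones.

Let $K_k$ be the transition kernel with threshold $y_k$. By Lemma 2(a) and (7), the mean number of reachable accept and reject children is bounded by the kernel
$$K_k+\rho\,\mathrm{Id}=(1+\rho)\tilde K_k,\qquad\rho=C\delta+Ce^{-c/\varepsilon^2}.$$
The Markov kernel $\tilde K_k$ is $K_k$ with additional independent rejections, and it is reversible for $\pi_k$.

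The *backward chain from level $t$* starts from $\pi_t$. For $k=t,t-1,\dots,1$ it makes $J_kL$ steps of $\tilde K_k$, where the $J_k$ are independent and uniform on $\{0,\dots,\ell-1\}$. It is at stage $(k,i)$ when $i$ steps of level $k$ remain. Reversing each step of an ancestral line, and summing over the $\ell^t$ choices of samples along it, gives for any property $\mathcal A$ of lines
$$E\,\#\{\text{reachable level-$t$ samples whose line has }\mathcal A\}\le e^\delta(1+\rho)^T\,P(\text{the backward chain has }\mathcal A).\tag9$$

For the rest of Section 5 replace $\delta$ by $\min(\delta,1/T)$. This changes only the constant in Theorem 1, and it makes $(1+\rho)^T\le C$. For a large constant $M$ put
$$\Lambda=10\ln(m/\delta)+M\Delta^2m/L^2,\qquad t_0=\lceil M\Lambda\rceil.$$
We must show that $N\ge e^{C\Lambda}$ suffices.

### 5.3. The backward chain follows the design path

Let $X$ be the backward chain from a level $t\ge t_0$, run through level $t_0$. Its distance from $D_k$ grows with $n$, so we subtract a Gaussian companion $\Xi$.

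Initially $\Xi=X-D_t$. It changes only at accepted steps, to $a\Xi+s\tilde\xi$. Given the past and given acceptance, $\tilde\xi$ is standard Gaussian, and it is coupled with $\xi$ as in Section 10(a).

By inserting bridges, $\Xi$ can be embedded in an Ornstein–Uhlenbeck process run for time at most $CT$. For a set $E$, let $E^+$ be its Euclidean $1/m$-neighbourhood. Apply Section 10(b) to $(1-m\,\mathrm{dist}(\cdot,E))_+$, and use Hölder's inequality and Lemma 1 for the initial law. This gives
$$P(\Xi\text{ ever lies in }E)\le m^C\gamma(E^+)^c.\tag{10}$$
In particular, for a constant $C_1$, we have $\|\Xi\|^2\le C_1\Lambda$ throughout, except with probability $e^{-\Lambda}$.

At level $k$ define
$$v_k(x)=\frac{\Sigma_k\nabla G(x)}{\nabla G(x)\cdot\Sigma_k\nabla G(x)},\qquad u=\kappa_k(G(X)-y_k),\qquad R=X-D_k-\Xi,$$
$$V=R-(G(X)-y_k)v_k(X),\qquad Z=e^{\omega\varepsilon y_k}(\Lambda+V\cdot\Sigma_k^{-1}V).$$
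Thus $u$ is the height above the threshold and $V$ is the sideways lag. Call a state *good* if $\|\Xi\|^2\le C_1\Lambda$, $u\le B\Lambda$ and $Z\le B\Lambda$.

**Lemma 3.** For suitable constants $\omega,B,M$, all states are good with probability at least $1-Ce^{-\Lambda}$.

*Proof.* We choose $\omega$, then $B$, then $M$. In this proof the other constants do not depend on $B$ or $M$, and $o(\cdot)$ refers to $M\to\infty$ with $B$ fixed. Since $\beta^2\ge M\Lambda$, at a good state
$$|R-V|\le Cu/\beta=o(\sqrt\Lambda),\qquad\|X-D\|\le|V|+C\sqrt\Lambda=o(\beta),\qquad\varepsilon\|X-D\|^2=o(\sqrt\Lambda).$$

*Height.* By (6), the proposed increment of $u$ is asymptotically $N(-\sigma^2/2,\sigma^2)$, with bounded exponential moments. A rejection by the threshold requires an increment below $-u$. Hence, for fixed small $\eta>0$,
$$E[e^{\eta u'}\mid\text{past}]\le e^{-\eta(1-2\eta)\sigma^2/2}e^{\eta u}+C,$$
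where a prime denotes the next state. Passing to level $k-1$ raises $u$ by $\ln\ell+o(1)$, because $\kappa_{k-1}/\kappa_k=1+O(\beta^{-2})$. Over a whole level, the coefficient of $e^{\eta u}$ is
$$e^{\eta(\ln\ell+o(1))}\,E\,e^{-J_kL\eta(1-2\eta)\sigma^2/2}.$$
As $EJ_k=(\ell-1)/2$, condition (2) makes this at most 1 for small $\eta$ and large $M$.

*Lag in one step.* Let $\Pi=I-v(X)\nabla G(X)^T$. Then $\Pi\Sigma\nabla G(X)=0$ and $\Sigma^{-1}\Pi\Sigma=\Pi^T$. Also $|v(x')-v(x)|\le C\min(1,\varepsilon\|x'-x\|)$. By (5) and (6), an accepted step gives
$$V'-V=\Pi S\xi-s\tilde\xi-\tfrac12\Pi S^2(D+R)+O\big(\sqrt\Lambda(1+\|\xi\|^2)/\beta^2\big).$$
It also gives $|V'-V|\le C(1+\|\xi\|+|\xi-\tilde\xi|)/\beta$. The acceptance probability $p$ is at least $c$, so Section 10(a) yields
$$E[\exp(c\beta^2|V'-V|^2)\mid\text{past}]\le C.\tag{11}$$

Put $\Gamma=I-\kappa\nabla^2G(D)$, which is the matrix in (1). Taylor expansion gives $D+R-\kappa\nabla G(X)=\Gamma R+O(\sqrt\Lambda)$. With Lemma 2(b) we obtain
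$$E[V'-V\mid\text{past}]=-\frac p{2\beta^2}\Pi\Sigma\Gamma R+O(\sqrt\Lambda/\beta^2).\tag{12}$$

Expanding $G(X)-y_k$ about $D$ shows that $\nabla G(D)\cdot R$ and $\nabla G(X)\cdot R$ are $O(\sqrt\Lambda)$. Thus $R$, $V$ and $\Pi V$ all lie within $C\sqrt\Lambda$ of the orthogonal projection of $R$ on $\nabla G(D)^\perp$. By (1), $\Pi V\cdot\Gamma R\ge c|V|^2-C\Lambda$. Therefore
$$E[Z'-Z\mid\text{past}]\le(C\Lambda-cZ)/\beta^2.$$
By (11), the second-order term in $E[e^{\mu(Z'-Z)}\mid\text{past}]$ is at most $C\mu^2Z/\beta^2$. Fix a small $\mu$, and distinguish whether $Z$ exceeds a large constant multiple of $\Lambda$. This gives
$$E[e^{\mu Z'}\mid\text{past}]\le e^{-\Lambda/\beta^2}e^{\mu Z}+e^{C\Lambda}.$$
Averaged over $J_k$, the steps of a level contribute the coefficient
$$Ee^{-J_kL\Lambda/\beta^2}\le\exp\big(-\tfrac14\min(1,L\Lambda/\beta^2)\big).\tag{13}$$

*Lag at a change of level.* This is where matching enters. Passing from level $k$ to $k-1$ changes $V$ by
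$$\int_{y_{k-1}}^{y_k}[z'(\varepsilon y)-v_{k-1}(X)]\,dy-(G(X)-y_k)[v_{k-1}(X)-v_k(X)].$$
By (7) and the definition of $\Delta$, the norm of this change is at most
$$C\big(\Delta+\varepsilon|V|+\varepsilon\sqrt\Lambda\big)/\beta.\tag{14}$$
The matrix $\Sigma_k$ changes by $O(\varepsilon/\beta)$. For large $\omega$, the decrease of the weight $e^{\omega\varepsilon y_k}$ absorbs all terms containing $\varepsilon$. So $\sqrt Z$ rises by at most $C\Delta/\beta$, and $Z$ rises by at most
$$C\sqrt{B\Lambda}\,\Delta/\beta=o\big(\min(1,L\Lambda/\beta^2)\big).$$
Here we used $\Delta\le C$ and $\Delta\le CL\sqrt{\Lambda/M}/\beta$. Together with (13), the coefficient of $e^{\mu Z}$ over a whole level is at most 1.

*Conclusion.* We have
$$u=D\cdot(X-D)+O(\|X-D\|^2).\tag{15}$$
Initially $R=0$. By (4), (15) and Lemma 1, the initial state has $u,Z\le C\Lambda$ except with probability $Ce^{-\Lambda}$. Discard that event.

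At any time, the expectations of $e^{\eta u}$ and $e^{\mu Z}$ on the event that all earlier states were good are then at most $CTe^{C\Lambda}$. By Markov's inequality, the probability that the first bad state is caused by $u$ or $Z$ is at most $CT^2e^{(C-cB)\Lambda}$. This is below $e^{-\Lambda}$ for large $B$. ∎

From now on $\omega,B,M$ are fixed and absorbed into the constants.

### 5.4. From distance to density

The backward chain is now within $C\sqrt\Lambda$ of a nearly Gaussian vector. That alone does not bound its density. We remove the difference by a change of measure, in the spirit of [17], spread over dyadic time intervals.

**Lemma 4.** For every stage $(k,i)$ with $t_0\le k\le t$, and every measurable set $E$,
$$P(\text{the backward chain visits }(k,i)\text{ at a point of }E)\le Ce^{-\Lambda}+e^{C\Lambda}\pi_k(E)^c.$$

*Proof.* The law at this stage is at most $\ell^{t-k}\pi_k$. We may therefore assume that $t-k$ exceeds any chosen constant multiple of $\Lambda$.

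By Lemma 3 and (15) we may also restrict $E$ to $\{G>y_k,\ D_k\cdot(x-D_k)\le C\Lambda\}$. Then (4) gives $\gamma_{D_k}(E)\le e^{C\Lambda}\pi_k(E)$. It suffices to prove the bound with $\gamma_{D_k}(E)$.

Except with probability $e^{-\Lambda}$, in every block of at least $C\Lambda$ consecutive levels, at least half have $J\ge1$. Condition on such a sequence $J$. Any stretch of $q$ steps then contains at most $C(\Lambda+q/L)$ changes of level.

*Dyadic increments.* Write $\beta=\beta_k$. Let $q_0=\lceil C_2\Lambda\rceil$ with $C_2$ large, let $q_j=2^jq_0$, and let $j_*$ be the least index with $q_{j_*}\ge\beta^2$. *Time $q$* means $q$ steps before the stage is reached. From time $q_{j_*}$ on, the value of $\beta$ at the current level is $\asymp\beta_k$.

Let $R_j$ be the value of $R$ at time $q_j$. Set $R_j=0$ if that time precedes the start, and set $R_{j_*+1}=0$. We claim that, outside events of total probability $Ce^{-\Lambda}$,
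$$\sum_{j=0}^{j_*}\beta^2|R_j-R_{j+1}|^2/q_j\le C\Lambda.\tag{16}$$

On good states $|R|\le C\sqrt\Lambda$, which bounds the last term. For $j<j_*$, use $|R-V|\le C\Lambda/\beta$, the drift (12), the jumps (14) and $\Delta/L\le C\sqrt\Lambda/\beta$. They give
$$|R_j-R_{j+1}|\le|\mathcal M_j|+C\Lambda/\beta+Cq_j\sqrt\Lambda/\beta^2,$$
where $\mathcal M_j$ is the martingale part of $V$ on the interval, stopped at the first bad state. The two explicit terms contribute $O(\Lambda)$ to (16), by summing geometric series.

By (11) and Section 10(c), $\exp(c\beta^2|\mathcal M_j|^2/q_j)$ has conditional mean at most $C$ given the past at the start of its interval. Multiplying over the $O(\ln m)$ intervals and applying Markov's inequality proves (16).

Acceptance has conditional probability at least $c$ at good states. For large $C_2$ we may thus also assume that a fixed positive fraction of steps is accepted in each complete dyadic interval, and in the last $q_0$ steps.

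*Change of measure.* Define $\bar\Xi$ like $\Xi$, but with noise $\tilde\xi+h$, where $h$ is determined by the past. The difference $d=\bar\Xi-\Xi$ becomes $ad+sh$ at an accepted step.

Keep $d=0$ until time $q_{j_*}$. Between times $q_{j+1}$ and $q_j$, move $d$ linearly from $R_{j+2}$ to $R_{j+1}$ over the first $\lceil cq_j\rceil$ accepted steps, and then hold it fixed. Both endpoints are known at time $q_{j+1}$. This needs
$$|h|\le C\beta|R_{j+1}-R_{j+2}|/q_j+C\sqrt\Lambda/\beta,$$
so (16) gives $\sum|h|^2\le C\Lambda$. On all other outcomes we stop steering before this budget is exceeded.

Reweight the probability by $\exp(-\sum h\cdot\tilde\xi-\frac12\sum|h|^2)$, with sums over accepted steps. Under the new law, $\tilde\xi+h$ is standard Gaussian given the past and acceptance, so (10) applies to $\bar\Xi$. Returning to the original law by Cauchy–Schwarz, for every set $E'$,
$$P(\bar\Xi\in E'\text{ at time }q_0)\le e^{C\Lambda}\gamma(E'^+)^c.\tag{17}$$

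Let $D'$ be the design point at time $q_0$. Outside the exceptional events, at that time
$$X=D'+\bar\Xi+(R_0-R_1),\qquad|R_0-R_1|+|D'-D_k|\le C_3\Lambda/\beta.$$

*The last $q_0$ steps.* Their transition law is bounded by a sum over at most $2^{q_0}$ acceptance patterns. Each term is a product of candidate kernels. It preserves $\gamma$, so it has the form
$$Q(x,\cdot)=N(\mathbf Ax,\,I-\mathbf A\mathbf A^T).$$
We need only patterns with at least $cq_0$ acceptances. For these, $I-\mathbf A\mathbf A^T\ge c(\Lambda/\beta^2)I$. The Gaussian shift formula and Cauchy–Schwarz give
$$Q(x+h,E)^2\le e^{C\beta^2|h|^2/\Lambda}\,Q(x,E).\tag{18}$$

Let $E_Q$ be the set of $\zeta$ such that $Q(D'+\zeta+h,E)>4^{-q_0}$ for some $|h|\le C_3\Lambda/\beta$. By (18), $Q(D'+\zeta,E)\ge e^{-C\Lambda}$ on $E_Q^+$. Since $|\mathbf AD'-D_k|\le C\Lambda/\beta\le C\sqrt\Lambda$,
$$\gamma(E_Q^+)\le e^{C\Lambda}\gamma_{\mathbf AD'}(E)\le e^{C\Lambda}\gamma_{D_k}(E)^{1/2}.$$
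By (17), $\bar\Xi$ lies in some $E_Q$ with probability at most $e^{C\Lambda}\gamma_{D_k}(E)^c$. If it lies in none, these patterns end in $E$ with conditional probability at most $2^{-q_0}\le e^{-\Lambda}$. Averaging over $J$ completes the proof. ∎

### 5.5. Adaptive thresholds: proof of Theorem 1

*No tree is too large.* Fix $t\le m$. For a reachable node at position $x$ and stage $(k,i)$, let $w(x)$ be the expected number of reachable level-$t$ samples in its subtree. The reversal used for (9) gives $\int w\,d\pi_k\le C$.

Call the node *heavy* if $k\ge t_0$ and $w(x)>e^{C_4\Lambda}$. At each stage, the heavy positions have $\pi_k$-measure at most $Ce^{-C_4\Lambda}$. Split $W_t^+=W'+W''$, where $W''$ counts the samples whose line contains a heavy node. For large $C_4$, Lemma 4 and (9) give $EW''\le CTe^{-\Lambda}$.

Given its position, any node has on average at most $C\ell^{t_0}e^{C_4\Lambda}$ descendants counted by $W'$. Fix a line counted by $W'$. Every other counted sample lies on that line or in one of the $O(T)$ subtrees leaving it, and those subtrees use fresh randomness. Since $EW'\le C$, we get $EW'^2\le e^{C\Lambda}$. Thus, with $w_*=e^{C_5\Lambda}$ and $C_5$ large,
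$$E(W_t^+-w_*)_+\le EW''+EW'^2/w_*\le CTe^{-\Lambda}.\tag{19}$$

*Uniformity in the thresholds.* The $N$ trees have at most $N3^{T+1}$ nodes. Each coordinate of $(\theta,y)$ matters only through comparisons with the responses at these nodes. The vector of the $N$ counts therefore takes at most $(N3^{T+1}+1)^{m+1}$ values as $(\theta,y)$ varies.

Apply the Vapnik–Chervonenkis symmetrization argument to $\min(W_t,w_*)$, and use (8) and (19). With $\overline W_t$ denoting the average over trees,
$$E\sup_{\theta,y}\big|\overline W_t(\theta,y)-\ell^t\gamma(G>y)\big|\le Cw_*\sqrt{\frac{m(T+\ln N)}N}+CTe^{-\Lambda}.$$
The supremum is over $\theta$ in the windows and $y\ge\theta_t$.

Trees affected by ties alter the average by at most $mw_*/N$ plus the average of $(W_t^+-w_*)_+$. For $N\ge e^{C\Lambda}$, the two errors together have mean at most $CTe^{-\Lambda}$. With probability at least $1-\delta$, their sum is therefore at most $\delta/(4\ell)$ for all $t\le m$.

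*Induction.* On this event suppose that $\hat y_1,\dots,\hat y_t$ lie in their windows. For $\hat y_t\le y\le y_{t+1}^+$, the fraction of level-$t$ samples above $y$ equals $\ell^t\gamma(G>y)$ up to relative error $\delta/3$. It exceeds $1/\ell$ at $y_{t+1}$ and is below $1/\ell$ at $y_{t+1}^+$. Hence $\hat y_{t+1}$ lies in its window.

This proves $\delta$-accuracy. Since $b_*/\varepsilon<y_{m+1}^+$, it also proves the statement about $\hat P$. ∎

## 6. Derivation of the lower bound

Constants may now depend on the problem. We use the windows and trees of Sections 5.1 and 5.2 with the given $\delta$, so that $(1+\rho)^T\le2e^{C\delta Lm}$. The idea is that an accurate run must stay near the design path, while the backward chain cannot.

### 6.1. A direction in which the chain falls behind

Choose $b^\circ\in(0,b_*)$ at which matching fails in case (i), or at which the strict inequality holds in case (ii). Let $D^\circ,r^\circ,\kappa^\circ$ refer to $b^\circ$. Put $h=h_0/L$, with $h_0$ a small constant. We may assume $\varepsilon\le h$, since otherwise $m/L^2$ is bounded and the theorem is trivial.

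Take levels $t_1<t_2\le m$, with $t_2-t_1\asymp hm$, between which $|D_k-D^\circ|\le h/(2\varepsilon)$. Let $\mathcal B$ be the ball of radius $h/\varepsilon$ about $D^\circ$. Define a function $f$ and a number $\alpha$ as follows.

- In case (i), choose a unit vector $e\perp\Sigma(b^\circ)z(b^\circ)$ with $e\cdot z'(b^\circ)>0$. Put $f(x)=r^\circ e\cdot x$ and $\alpha=0$.
- In case (ii), put $f=\kappa^\circ G$ and $\alpha=\sigma(b^\circ)^2/2$.

In both cases $f$ is $C\sqrt m$-Lipschitz. By (7) and the limit following it, there is a constant $c_1>0$ such that, for small $h_0$,
$$f(D_{t_2})-f(D_{t_1})\ge(t_2-t_1)\big(\tfrac12(\ell-1)L\alpha+3c_1\big).\tag{20}$$

A backward step from $x\in\mathcal B$ at these levels lowers $f$ by at most $\alpha+Ch$ on average. In case (i) this follows from Lemma 2(b), because $e\cdot\Sigma_k\nabla G(x)=O(h)$ and $e\cdot\Sigma_kx=O(h/\varepsilon)$. In case (ii) it follows from (6), because the threshold rejects only moves that would lower $G$.

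The increments of $f$ have bounded exponential moments. Hence, on $\mathcal B$,
$$\tilde K_ke^{-hf}\le e^{h(\alpha+Ch)}e^{-hf}.$$
Average over $J_k$ and take $h_0$ small. As long as the chain stays in $\mathcal B$, each level multiplies the mean of $e^{-hf}$ by at most
$$\exp\big(h[\tfrac12(\ell-1)L\alpha+c_1]\big).\tag{21}$$

### 6.2. Proof of Theorem 2

Call a node of level $k\in[t_1,t_2]$ *near* if it lies within $c_2h\sqrt m$ of $D_k$. For small $c_2$, near nodes lie in $\mathcal B$. By (20), along a line of near nodes $f$ gains at least $(t_2-t_1)(\frac12(\ell-1)L\alpha+2c_1)$.

By (21) and Markov's inequality, the backward chain from level $t_2$ stays near through level $t_1$ with probability at most $Ce^{-ch^2m}$. By (9), the $N$ trees contain on average at most $CN(1+\rho)^Te^{-ch^2m}$ reachable lines of this kind.

In one tree, the reachable nodes of a given stage at level $k$ have mean measure at most $C(1+\rho)^T\pi_k$. By Lemma 1 and Gaussian tails, the expected number of reachable nodes at these levels that are not near is at most $Nm^C(1+\rho)^Te^{-ch^2m}$.

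A $\delta$-accurate run consists of reachable nodes and has samples at level $t_2$. It therefore contains either a node that is not near or a line of near nodes. Consequently
$$P(\text{the run is $\delta$-accurate})\le Nm^C\exp(C\delta Lm-cm/L^2).$$
For $\delta$ at most a small multiple of $L^{-3}$, this is the claimed bound. ∎

## 7. Conclusions

For the smooth small-noise problems of Section 2, Subset Simulation can attain polylogarithmic cost uniformly in the dimension while keeping its short chains and adaptive thresholds. Once the steps are large enough, the deciding property is whether the candidate covariance points along the design path. The freedom in the Gaussian algorithm of [2][3] thus affects the growth rate of the cost. When the path is unknown, equal steps with $L$ of order $\sqrt{m/\ln m}$ give a bound of the same form, and no smaller order works on a curved path.

The exponent $C$ has not been optimized, and the lower bound is proved only for small relative errors. The results do not cover the borderline step size, several competing design points, or covariances learned during the run.

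## 8. References

[1] Au SK, Beck JL. Estimation of small failure probabilities in high dimensions by subset simulation. Probab Eng Mech 2001;16:263–277.

[2] Au SK, Patelli E. Rare event simulation in finite-infinite dimensional space. Reliab Eng Syst Saf 2016;148:67–77.

[3] Papaioannou I, Betz W, Zwirglmaier K, Straub D. MCMC algorithms for Subset Simulation. Probab Eng Mech 2015;41:89–103.

[4] Au SK. On MCMC algorithm for Subset Simulation. Probab Eng Mech 2016;43:117–120.

[5] Cotter SL, Roberts GO, Stuart AM, White D. MCMC methods for functions: modifying old algorithms to make them faster. Stat Sci 2013;28:424–446.

[6] Zuev KM, Beck JL, Au SK, Katafygiotis LS. Bayesian post-processor and other enhancements of Subset Simulation for estimating failure probabilities in high dimensions. arXiv:1110.3390.

[7] Cérou F, Del Moral P, Furon T, Guyader A. Sequential Monte Carlo for rare event estimation. Stat Comput 2012;22:795–808.

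[8] Dau HD, Chopin N. Waste-free sequential Monte Carlo. J R Stat Soc B 2022;84:114–148.

[9] Marion J, Mathews J, Schmidler SC. Finite sample complexity of sequential Monte Carlo estimators. arXiv:1803.09365.

[10] Le Fay Y, Chopin N, Vihola M. On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352.

[11] Breitung K. The geometry of limit state function graphs and subset simulation. arXiv:1705.04453.

[12] Dean T, Dupuis P. Splitting for rare event simulation: a large deviation approach to design and analysis. arXiv:0711.2037.

[13] Cérou F, Martel S, Rousset M. Fluctuations of rare event simulation with Monte Carlo splitting in the small noise asymptotics. arXiv:2212.04750.

[14] Botev ZI, Kroese DP. Efficient Monte Carlo simulation via the generalized splitting method. Stat Comput 2012;22:1–16.

[15] Chatterjee S, Diaconis P. The sample size required in importance sampling. Ann Appl Probab 2018;28:1099–1135.

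[16] Vaikuntanathan S, Jarzynski C. Dissipation and lag in irreversible processes. EPL 2009;87:60005.

[17] Arnaudon M, Thalmaier A, Wang FY. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. Bull Sci Math 2006;130:223–233.

[18] Lehec J. Representation formula for the entropy and functional inequalities. Ann Inst H Poincaré Probab Stat 2013;49:885–899.

[19] Kipnis C, Varadhan SRS. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. Commun Math Phys 1986;104:1–19.

[20] Pinelis I. Optimum bounds for the distributions of martingales in Banach spaces. Ann Probab 1994;22:1679–1706.

## 9. Appendix. Proofs of Lemmas 1 and 2

### 9.1. Conditional distribution

Let $U$ be standard Gaussian and $F=\{G(D+U)>y\}$. Then $e^{r^2/2}\gamma(G>y)=E[e^{-D\cdot U};F]$.

For the lower bound write $U=\tau D/r+U^\perp$. The event $F$ holds if $\|U^\perp\|\le2$ and $C\varepsilon\le\tau\le C\varepsilon+1/r$. This has probability at least $c/r$, and on it $D\cdot U\le C$.

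For the upper bound, let $U_1$ be the projection of $U$ on the span of $D$ and the eigenvectors of $H^TH$ with eigenvalue above $\eta$. This space has dimension at most $1+1/\eta$. Put $U_2=U-U_1$. Since $\nabla G(D)\cdot U_2=0$,
$$|G(D+U)-G(D+U_1)|\le Cd,\qquad d=\|U_2\|\min\{1,\varepsilon(|U_1|+\|U_2\|)\}.$$
On $F$, gradient ascent from $D+U_1$ reaches $\{G\ge y\}$ within distance $Cd$. Apply (A2) to the point reached. Using $\varepsilon r\le C$,
$$-2D\cdot U\le Crd+(1-1/C_0)(|U_1|+Cd)^2\le\Big(1-\frac1{2C_0}\Big)|U_1|^2+C\|U_2\|^2.$$
The quadratic form $\|U_2\|^2$ has trace at most 1 and operator norm at most $\eta$. For a small constant $\eta$ it follows that $E[e^{-(1+c)D\cdot U};F]\le C$. This gives both the upper bound and the norm bound.

For the hazard rate let $\mathbf n=\nabla G/|\nabla G|^2$. By the divergence theorem the rate equals $E_\pi[X\cdot\mathbf n(X)-\mathrm{div}\,\mathbf n(X)]$. The trace condition gives $\mathrm{div}\,\mathbf n=O(\varepsilon)$, and $X\cdot\mathbf n(X)=\kappa+O(\|X-D\|)$. The norm bound gives $E_\pi\|X-D\|\le C\sqrt{\ln(2+r)}$. This proves the expansion, and the order $r$ when $r$ is large. For bounded $r$ the same formula converges uniformly, as $\varepsilon\to0$, to the hazard rate of $\nabla g(0)\cdot X$, which is of order 1. ∎

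### 9.2. A single step

(a) Let $e$ be the unit vector along $S\nabla G(Ax)$. The derivative of $\xi\mapsto G(Ax+S\xi)$ in direction $e$ is at least $c/\beta-C\varepsilon\|\xi\|/\beta^2$. It is therefore at least $c/(2\beta)$ on a convex set $\{\|\xi\|\le c'/\varepsilon\}$, whose complement has probability at most $Ce^{-c/\varepsilon^2}$. Integrating along lines parallel to $e$ gives the bound.

(b) The spectral inequality preceding (5) gives $\|S\xi\|\le C\|\xi\|/\beta$, $\|S^2x\|\le C/\beta$ and $\|(A-I+S^2/2)x\|\le C/\beta^3$. Taylor's formula and $\varepsilon\le C/\beta$ then give (6).

After multiplication by $\beta$, the linear term in (6) is Gaussian with bounded mean and variance $\asymp1$. Hence the acceptance probability is at least $c$.

Let $\chi$ be the acceptance indicator and $\chi_0$ the indicator obtained by dropping the error term. The latter depends only on $S\nabla G(x)\cdot\xi$. Separating the event $\|\xi\|^2>C\ln\beta$ shows that $P(\chi\ne\chi_0)\le C(\ln\beta)/\beta^2$. For a unit vector $e\perp S\nabla G(x)$, Hölder's inequality now gives
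$$|E[\chi\,e\cdot\xi]|=|E[(\chi-\chi_0)\,e\cdot\xi]|\le C\,P(\chi\ne\chi_0)^{3/4}\le C/\beta.\qquad∎$$

## 10. Appendix. Three dimension-free tools

**(a) Gaussian coupling.** If $\xi$ has density $f\le1/p$ with respect to $\gamma$, it can be coupled with a standard Gaussian $\tilde\xi$ so that
$$E\exp(|\xi-\tilde\xi|^2/8)\le p^{-1/2}.$$
Indeed, Föllmer's representation (see [18]) gives a Brownian motion $\mathsf B$ and an adapted drift $h$ with
$$\xi=\mathsf B_1+\int_0^1h\,d\tau,\qquad\ln f(\xi)=\int_0^1h\cdot d\mathsf B+\tfrac12\int_0^1|h|^2d\tau.$$
The stochastic exponential of $-\frac12\int h\cdot d\mathsf B$ equals $f(\xi)^{-1/2}\exp(\frac18\int|h|^2)$ and has mean at most 1. Take $\tilde\xi=\mathsf B_1$.

**(b) Maximal inequality** [19]. For the stationary Ornstein–Uhlenbeck process with invariant law $\gamma$, and bounded Lipschitz $f$,
$$P\Big(\sup_{\tau\le\tau_0}|f(\Xi_\tau)|\ge1\Big)\le3\Big(\int f^2d\gamma+\tau_0\int|\nabla f|^2d\gamma\Big)^{1/2}.$$

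**(c) Martingales in Hilbert space** [20, Theorem 3.1]. For martingale differences $d_1,\dots,d_q$ and $\theta,x>0$,
$$P\Big(\Big|\sum_id_i\Big|\ge x\Big)\le2e^{-\theta x}\,\operatorname{ess\,sup}\prod_iE\big[e^{\theta|d_i|}-\theta|d_i|\,\big|\,\text{past}\big].$$
If $E[\exp(c|d_i|^2)\mid\text{past}]\le C$, each factor is at most $e^{C'\theta^2}$. Optimizing $\theta$ and integrating gives $E\exp(c'|\sum_id_i|^2/q)\le C'$, with constants independent of $q$ and of the dimension.
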